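\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eP}{\mathbf{e}}
\newcommand{\sP}{\mathbf{s}}
\newcommand{\etP}{\tilde{\mathbf{e}}}
\newcommand{\stP}{\tilde{\mathbf{s}}}
\newcommand{\mP}{\boldsymbol{\mu}}
\newcommand{\tP}{\boldsymbol{\tau}}
\newcommand{\xP}{\mathbf{x}}
\newcommand{\nP}{\mathbf{n}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\DG}{\mathrm{DG}}
\DeclareMathOperator{\dist}{dist}

\title{Spurious polyconvex limits of the lowest-order natural formulation for data-driven diffusion--reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

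\begin{document}
\maketitle

\begin{abstract}
We study the full optimization problem of Data-Driven Computational Mechanics, data assignment included, for diffusion--reaction in two and three dimensions with a fixed finite data set. Its standard discretization uses continuous piecewise linear potentials and piecewise constant fluxes, and converges when the assignment is fixed. We show that it can converge to the wrong limit when the assignment is optimized, and we determine the worst case exactly. The infimum of the limiting optimal values over shape-regular mesh families is the value of an explicit polyconvex problem. Hence the optimal values converge to the exact one on all such families if and only if the polyconvex and exact values agree. In three dimensions and without reaction, almost every data set with at least three points fails this test for some affine Dirichlet datum. On the usual uniform mesh, we exhibit three monotone data points that give a wrong optimal value, and four data points that give a wrong mean flux. Finally, a penalty on flux jumps restores convergence for every finite data set on quasi-uniform meshes.
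\end{abstract}

\section{Introduction}

In \textit{Data-Driven Computational Mechanics} (DDCM), introduced by Kirchdoerfer and Ortiz \cite{KO}, a finite set of measurements takes the place of the constitutive law. For diffusion--reaction, one assigns a measured gradient--flux pair to each point of the domain. One then seeks the assignment and the compatible, conservative fields that are closest to each other.

Bazon, Gebhardt, Buscaglia and Ausas \cite{BGBA} analyze this problem for a fixed assignment. They prove that several finite element methods are quasi-optimal, and they propose to use them in the mixed-integer problem where the assignment is also unknown. The simplest is their \emph{natural formulation} of lowest order. It is the scheme of \cite{KO} on linear simplices, and it is also adopted in \cite{ACBH}. This raises a question that precedes the choice of a solver: \emph{if the mixed-integer problem is solved to global optimality, does the result approximate the exact problem?} Quasi-optimality does not settle this, because the optimal assignment changes with the mesh and may oscillate from element to element.

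Conti, M\"uller and Ortiz \cite{CMO} showed that oscillations matter already in the exact problem and call for relaxation. The general framework for relaxation under differential constraints is $\mathcal A$-quasiconvexity \cite{FM}. A classical lower bound uses only the weak continuity of the product of gradient and flux \cite{Tartar}. This is the polyconvex, or translation, bound \cite{Ball,Dac,Kohn}. It is not sharp in general, as \v{S}ver\'ak's rigidity theorem for three gradients shows \cite{Sverak}. The work closest to ours is that of Meyer and M\"uller \cite{MM}. They extend the convergence theory of \cite{CMO} to discretized conductivity problems with $H(\mathrm{div})$-conforming fluxes, and they discuss why conformity is needed. The nonconformity of piecewise constant fluxes is thus a known concern. To our knowledge, the limits that it produces have not been identified.

We prove the following for the lowest-order natural formulation, in two and three dimensions and with a fixed finite data set.
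\begin{itemize}
\item On shape-regular meshes, the limiting optimal values lie between the polyconvex value and the exact one, and the lower bound is sharp for every data set and every load. In fact, a single sequence of subdivisions of the reference element makes the method converge to the polyconvex problem for all data (Theorem \ref{thm:main}). Each of these subdivisions preserves shape regularity, though not uniformly along the sequence.
\item The reason is a characterization of the oscillations that the method admits, in the spirit of \cite{KP}. When all meshes are allowed, the only constraint that survives is Hill's condition $\langle\eP\cdot\sP\rangle=\langle\eP\rangle\cdot\langle\sP\rangle$ (Theorem \ref{thm:hill}).
\item For explicit data sets and any nonnegative reaction coefficient, the method converges to a wrong value and a wrong mean flux on the uniform mesh (Theorems \ref{thm:uniform} and \ref{thm:flux}). In three dimensions and without reaction, a gap between the two values occurs for almost every data set with at least three points and a suitable affine boundary datum (Theorem \ref{thm:generic}).
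\item One additional stabilization term gives convergence to the exact problem on quasi-uniform meshes (Theorem \ref{thm:stab}).
\end{itemize}

Section 2 states the problem and contains the convergence analysis. Section 3 treats three test cases analytically. Section 4 discusses limitations, and the appendix proves a lemma on triangulations.

\section{The model problem}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. The potential $u$, its gradient $\eP$ and the flux $\sP$ satisfy
\[
\nabla\cdot\sP+\zeta u=q,\qquad \eP=\nabla u,
\]
with $\zeta\in L^\infty(\Omega)$ and $q\in L^2(\Omega)$. We impose $u=0$ on $\partial\Omega_D$ and $\sP\cdot\nP=0$ on the remaining part $\partial\Omega_N$ of the boundary. All meshes are conforming and simplicial, and $\partial\Omega_D$ is a nonempty union of their boundary facets. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$.

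The material data form a finite set $D\subset\R^{2d}$ of pairs $y=(\etP,\stP)$. For $z=(\eP,\sP)\in\R^{2d}$ we put
\[
f(z)=\tfrac12\dist(z,D)^2,\qquad \pi(z)=\eP\cdot\sP .
\]
The flux weight $\kappa$ of \cite{BGBA} has been set to one, which amounts to multiplying $\sP$, $\stP$, $\zeta$ and $q$ by $\sqrt\kappa$. We call $D$ \emph{monotone} if $\pi(y-y')<0$ for all distinct $y,y'\in D$.

\subsection{The exact problem and its polyconvex relaxation}

Let $U=\{v\in H^1(\Omega): v=0\text{ on }\partial\Omega_D\}$, and define the residual
\[
R(u,\sP;\lambda)=-(\sP,\nabla\lambda)+(\zeta u-q,\lambda).
\]
A \emph{state} is a triple $x=(u,\eP,\sP)$ with $u\in U$, $\eP=\nabla u$ and $\sP\in[L^2(\Omega)]^d$. We always write $z=(\eP,\sP)$ for its last two components. States converge, weakly or strongly, in $H^1\times L^2\times L^2$. The feasible set $Z$ consists of the states with $R(u,\sP;\lambda)=0$ for all $\lambda\in U$. For a given state, the best assignment picks a nearest data point everywhere, so the full problem reads as follows.

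\begin{problem}[P]
Find
\[
m=\inf_{x\in Z}J(x),\qquad J(x)=\int_\Omega f(z).
\]
\end{problem}

The infimum need not be attained. The functional $J$ is Lipschitz on bounded sets, and its sublevel sets are bounded by the Poincar\'e inequality.

Let $\nu$ be a probability measure on $\R^{2d}$ with finite second moment and mean $\bar\nu$. We call it a \emph{Hill measure} if $\int\pi\,d\nu=\pi(\bar\nu)$. This property is invariant under translations. For points $z_i$ and weights $a_i\ge0$, one has
\begin{equation}\label{eq:H}
H(a):=\sum_{i<j}a_ia_j\,\pi(z_i-z_j)=\Big(\sum_ia_i\Big)\sum_ia_i\pi(z_i)-\pi\Big(\sum_ia_iz_i\Big).
\end{equation}
Thus $\sum a_i\delta_{z_i}$, normalized to unit mass, is a Hill measure if and only if $H(a)=0$. Define
\[
Pf(z)=\inf\Big\{\int f\,d\nu:\ \nu\text{ is a Hill measure},\ \bar\nu=z\Big\}.
\]
For $d=2$, rotating $\sP$ by a right angle turns $\pi$ into a determinant, and $Pf$ is the usual polyconvex envelope \cite{Dac}. We keep this name for $d=3$.

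\begin{problem}[P$_{\rm pc}$]
Find
\[
m_P=\inf_{x\in Z}J_P(x),\qquad J_P(x)=\int_\Omega Pf(z).
\]
\end{problem}

Since $0\le Pf\le f$, we have $m_P\le m$. For a probability vector $\theta$ on $D$, let $\bar y_\theta$ be its mean. Let $\sigma_\pm(\theta)$ be the root mean square deviation of $\etP\pm\stP$ from its mean.

\begin{lemma}[The envelope]\label{lem:env}
The function $Pf$ is continuous, and it is the supremum of countably many functions $A_j(z)=c_j+b_j\cdot z+t_j\pi(z)$. Moreover,
\begin{equation}\label{eq:formula}
Pf(z)=\min_\theta\Big\{\tfrac12|z-\bar y_\theta|^2+\tfrac18\big(\sigma_+(\theta)-\sigma_-(\theta)\big)^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G(z,p)$ be the infimum of $\int f\,d\nu$ subject to $\bar\nu=z$ and $\int\pi\,d\nu=p$. This function is convex and nonnegative on $\R^{2d+1}$. It is finite, as one sees from $\nu=\frac12(\delta_{z+w}+\delta_{z-w})$ with $\pi(w)=p-\pi(z)$. Hence it is continuous and a countable supremum of affine functions. Since $Pf(z)=G(z,\pi(z))$, the first assertion follows.

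For a random pair $X=(\eP,\sP)$, let $X^\pm$ be $\eP\pm\sP$ minus its mean, and let $|\cdot|_*$ be the root mean square norm. The law of $X$ is a Hill measure exactly when $|X^+|_*$ and $|X^-|_*$ have a common value $r$. If $X$ has mean $z$ and $Y\in D$ has law $\theta$, then
\[
\tfrac12|X-Y|_*^2=\tfrac12|z-\bar y_\theta|^2+\tfrac14|X^+-Y^+|_*^2+\tfrac14|X^--Y^-|_*^2 .
\]
The last two terms add up to at least $\frac14(r-\sigma_+)^2+\frac14(r-\sigma_-)^2\ge\frac18(\sigma_+-\sigma_-)^2$. Taking for $Y$ a data point nearest to $X$ gives ``$\ge$'' in \eqref{eq:formula}. Conversely, given $Y$, take $r=\frac12(\sigma_++\sigma_-)$ and $X^\pm=rY^\pm/\sigma_\pm$. If $\sigma_\pm=0$, take for $X^\pm$ any centered random vector of norm $r$. This gives ``$\le$''.
\end{proof}

\subsection{Approximation}

On a mesh $\TT$, let $\CG_1(\TT)$ be the continuous piecewise affine functions and $\DG_0(\TT)$ the piecewise constants. Put $U(\TT)=U\cap\CG_1(\TT)$. The feasible set of the lowest-order natural formulation is
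\[
Z(\TT)=\big\{(u,\nabla u,\sP):\ u\in U(\TT),\ \sP\in[\DG_0(\TT)]^d,\ R(u,\sP;\lambda)=0\ \ \forall\lambda\in U(\TT)\big\}.
\]

\begin{problem}[P$_h$]
Find
\[
m(\TT)=\min_{x\in Z(\TT)}J(x).
\]
\end{problem}

This is the global optimum of the mixed-integer problem with one data point per element.

We shall often use the following \emph{flux correction}. Let $V$ be $U$ or $U(\TT)$. Given $(u,\sP)$, let $p\in V$ solve $(\nabla p,\nabla\lambda)=R(u,\sP;\lambda)$ for all $\lambda\in V$. Then
\begin{equation}\label{eq:corr}
R(u,\sP+\nabla p;\cdot)=0\ \text{ on }V,\qquad \|\nabla p\|=\sup_{\lambda\in V\setminus\{0\}}\frac{R(u,\sP;\lambda)}{\|\nabla\lambda\|}.
\end{equation}
In particular, the feasible sets are nonempty and P$_h$ has a minimizer.

An \emph{inner subdivision} of a simplex $K$ is a triangulation of $K$ with no new vertices on $\partial K$. An \emph{inner refinement} of a mesh replaces each element by an inner subdivision of it, possibly the trivial one. No facet of the original mesh is cut, so the result is conforming. If $\TT'$ is an inner refinement of $\TT$, then every $\lambda\in\CG_1(\TT')$ splits as
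\begin{equation}\label{eq:split}
\lambda=\lambda^0+v,\qquad \lambda^0\in\CG_1(\TT),\qquad v=0\ \text{ on }\partial K\ \text{ for all }K\in\TT .
\end{equation}
Here $\nabla v$ has zero mean on each $K\in\TT$, so it is orthogonal to $[\DG_0(\TT)]^d$. Also $\|v\|\le h\|\nabla v\|$, where $h$ is the mesh size of $\TT$.

From now on, $(\TT_h)$ is a shape-regular family with mesh size $h\to0$.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $\TT_h'$ be any inner refinement of $\TT_h$. If $x_h\in Z(\TT_h')$ and $x_h\rightharpoonup x$, then $x\in Z$ and $\liminf J(x_h)\ge J_P(x)$.
\end{lemma}

\begin{proof}
The spaces $U(\TT_h)\subset U(\TT_h')$ approximate every element of $U$, so $x\in Z$.

We next prove a discrete version of the div--curl lemma \cite{Tartar}. Let $\varphi\in C_c^\infty(\Omega)$, and split $u_h=u_h^0+v_h$ as in \eqref{eq:split}. Both parts are bounded in $H^1$. Let $I_h$ be the nodal interpolation on $\TT_h$, and let $\varphi_h\in\DG_0(\TT_h)$ be the elementwise mean of $\varphi$. Then
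\[
\lambda_h=I_h(\varphi u_h^0)+\varphi_hv_h\in U(\TT_h').
\]
Since $u_h^0$ is affine on each $K\in\TT_h$, we have $|\varphi u_h^0|_{H^2(K)}\le C\|u_h^0\|_{H^1(K)}$. The interpolation error is therefore $O(h)$ in $H^1$. Also $\|\nabla((\varphi-\varphi_h)v_h)\|\le Ch\|\nabla v_h\|+C\|v_h\|\le Ch$. Thus $\lambda_h-\varphi u_h\to0$ in $H^1$. Since $u_h\to u$ in $L^2$, testing with $\lambda_h$ gives
\[
(\sP_h,\nabla(\varphi u_h))=(\zeta u_h-q,\varphi u_h)+o(1)\ \longrightarrow\ (\zeta u-q,\varphi u)=(\sP,\nabla(\varphi u)).
\]
Subtracting $(\sP_h,u_h\nabla\varphi)\to(\sP,u\nabla\varphi)$, we obtain $\int\varphi\,\pi(z_h)\to\int\varphi\,\pi(z)$.

Take $A_1,\dots,A_N$ from Lemma \ref{lem:env}, and nonnegative $\varphi_j\in C_c^\infty(\Omega)$ with $\sum\varphi_j\le1$. As $f\ge0$ and $f\ge A_j$,
\[
\liminf J(x_h)\ge\lim\sum_j\int\varphi_jA_j(z_h)=\sum_j\int\varphi_jA_j(z).
\]
By approximation, the $\varphi_j$ in the last sum may be replaced by indicators of disjoint measurable sets. Hence $\liminf J(x_h)\ge\int\max\{0,A_1(z),\dots,A_N(z)\}$. Let $N\to\infty$.
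\end{proof}

\subsection{Oscillations at the scale of the mesh}

Let $\Sub$ be an inner subdivision of a simplex $K$. A \emph{cell field} on $\Sub$ is a pair $w=(\nabla v,\tP)$ with $v\in\CG_1(\Sub)$, $v=0$ on $\partial K$, $\tP\in[\DG_0(\Sub)]^d$ and
\[
\int_K\tP\cdot\nabla\lambda=0\qquad\forall\lambda\in\CG_1(\Sub).
\]
No boundary condition is imposed on $\lambda$. Cell fields form a vector space $W(\Sub)$. The \emph{law} of $w$ is the distribution of its values under normalized volume on $K$. Three properties follow from the definition.

\begin{description}
\item[(W1)] The law of a cell field is a Hill measure with mean zero. Indeed, $\int_K\nabla v=0$, and one may test with affine functions and with $v$.
\item[(W2)] If $\Sub'$ is an inner refinement of $\Sub$, then $W(\Sub)\subset W(\Sub')$ by \eqref{eq:split}. The space $W(\Sub')$ also contains the extension by zero of any cell field on a subdivided element of $\Sub$.
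\item[(W3)] An affine bijection $\xP\mapsto rB\xP+\mathbf b$, $r>0$, induces a bijection between cell fields, whose values transform by $L_B(\eP,\sP)=(B^{-\top}\eP,B\sP)$. The map $L_B$ preserves $\pi$.
\end{description}

A \emph{copy} of a simplex, subdivision or cell field is its image under such a map with $B=I$. Copies of a cell field have the same law. The next lemma is proved in the appendix.

\begin{lemma}[Packing]\label{lem:pack}
Let $K$ and $K'$ be simplices and $\delta>0$. There is an inner subdivision of $K'$ in which the elements that are copies of $K$ of diameter less than $\delta$ fill a volume fraction of at least $1-\delta$.
\end{lemma}

We say that $\nu_k\to\nu$ if $\int\phi\,d\nu_k\to\int\phi\,d\nu$ for every continuous $\phi$ of at most quadratic growth. This is convergence in the quadratic Wasserstein metric, for which the space of measures is separable. Fix a reference simplex $\hat K$.

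\begin{theorem}[Hill's condition is the only constraint]\label{thm:hill}
There are inner subdivisions $\Sub_1,\Sub_2,\dots$ of $\hat K$, each an inner refinement of the preceding one, such that the laws of the fields in $\bigcup_nW(\Sub_n)$ are dense in the set of Hill measures with mean zero.
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of laws of cell fields on all inner subdivisions of $\hat K$. Let $\mathcal C$ be the set of translates of measures in the closure $\overline{\mathcal M}$. The set $\mathcal C$ is closed. By Lemma \ref{lem:pack} and (W2), it contains the law of any cell field on any simplex. Steps 1--4 show that it contains every Hill measure.

\medskip\noindent\textbf{Step 1: At most three atoms.}
Let $\nu$ be such a Hill measure, with mean zero. Repeating atoms if necessary, write $\nu=\sum_{i=0}^d\theta_i\delta_{(\eP_i,\sP_i)}$ with all $\theta_i>0$.

Suppose first that the $\eP_i$ are affinely independent. Then $K=\{\xP:1+\eP_i\cdot\xP\ge0\ \forall i\}$ is a simplex with the origin in its interior. Let $\Sub$ consist of the cones $K_i$ from the origin over its facets. The hat function $v=\min_i(1+\eP_i\cdot\xP)$ vanishes on $\partial K$ and has gradient $\eP_i$ on $K_i$. Hence $\sum|K_i|\eP_i=0$. The linear relation among the $\eP_i$ is unique up to a factor, so $|K_i|=\theta_i|K|$. Put $\tP=\sP_i$ on $K_i$. Then
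\[
\int_K\tP=|K|\sum\theta_i\sP_i=0,\qquad \int_K\tP\cdot\nabla v=|K|\sum\theta_i\,\sP_i\cdot\eP_i=0 .
\]
The space $\CG_1(\Sub)$ is spanned by $v$ and the affine functions. Thus $(\nabla v,\tP)$ is a cell field with law $\nu$.

In the general case we perturb the $\eP_i$, keeping $\theta_i$ and $\sP_i$ fixed. Configurations with $\sum\theta_i\eP_i=0$ correspond to matrices $X=(\eP_1|\cdots|\eP_d)$, and affine independence means that $X$ is invertible. Hill's condition has the form $\operatorname{tr}(A^\top X)=0$. It has an invertible solution $X_0=Q_1PQ_2^\top$, where $A=Q_1\Sigma Q_2^\top$ is a singular value decomposition and $P$ is a permutation matrix with zero diagonal. The solution $X+\delta X_0$ is invertible for all small $\delta>0$. Hence $\nu\in\mathcal C$.

\medskip\noindent\textbf{Step 2: Splitting an atom.}
We claim that
\begin{equation}\label{eq:subst}
\nu,\nu'\in\mathcal C,\quad \nu\ge\theta\delta_{z_*},\quad \bar\nu'=z_*\qquad\Longrightarrow\qquad \nu-\theta\delta_{z_*}+\theta\nu'\in\mathcal C .
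\end{equation}
Since $\mathcal C$ is closed, we may assume that $\nu'$ is the law of $z_*+w'$ for a cell field $w'$ on an inner subdivision $\mathcal R$ of $\hat K$. Choose cell fields $w_k$ such that the laws of $\bar\nu+w_k$ tend to $\nu$. For suitable $\eta_k\to0$, the elements on which $|\bar\nu+w_k-z_*|<\eta_k$ fill a volume fraction of at least $\theta-\eta_k$.

Use Lemma \ref{lem:pack} to fill these elements almost completely with small copies of $\hat K$, and subdivide each copy by $\mathcal R$. Select a subfamily of the copies whose volume fraction tends to $\theta$, and add a copy of $w'$ to $w_k$ on each of them. By (W2), the sum is a cell field. Its law, translated by $\bar\nu$, tends to the measure in \eqref{eq:subst}.

\medskip\noindent\textbf{Step 3: Finitely many atoms.}
Let $\nu=\sum_{i=1}^N\theta_i\delta_{z_i}$ be a Hill measure with $N\ge4$ atoms. We argue by induction on $N$. We first find distinct indices $i,j,k$ and weights $a$ supported on them such that
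\[
a_i=\theta_i,\qquad a_j=\theta_j,\qquad 0\le a_k\le\theta_k,\qquad H(a)=0 .
\]
If some $\pi(z_i-z_j)$ vanishes, take $a_k=0$. Otherwise both signs occur among these numbers, since $H(\theta)=0$. Any two pairs are linked by a chain of overlapping pairs, so two pairs of opposite sign share an index. Say $\pi(z_i-z_j)>0>\pi(z_i-z_k)$. Start from the weights $(\theta_i,\theta_j,\theta_k)$. If $H\le0$ there, decrease $a_k$ towards zero, where $H>0$. If $H>0$ there, decrease $a_j$ towards zero, where $H<0$, and exchange the names of $j$ and $k$. In both cases we meet a zero of $H$.

Let $\theta=a_i+a_j+a_k$, and let $\nu'=\theta^{-1}\sum_la_l\delta_{z_l}$ have mean $z_*$. By Step 1, $\nu'\in\mathcal C$. Replacing the part $\theta\nu'$ of $\nu$ by $\theta\delta_{z_*}$ changes neither the mean nor the integral of $\pi$. The result is a Hill measure with at most $N-1$ atoms, so it lies in $\mathcal C$. By \eqref{eq:subst}, $\nu\in\mathcal C$.

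\medskip\noindent\textbf{Step 4: General measures.}
Let the random pair $(\eP,\sP)$ have a Hill law with mean zero. Approximate it in mean square by centered pairs $(\eP_k,\sP_k)$ that take finitely many values. If $\eP=0$, take $\eP_k=0$. Otherwise replace $\sP_k$ by
\[
\sP_k-\frac{\mathbb E(\sP_k\cdot\eP_k)}{\mathbb E|\eP_k|^2}\,\eP_k ,
\]
where the quotient tends to zero. The new laws are Hill measures with finite support, and they converge to the given one.

\medskip\noindent\textbf{Step 5: A single sequence.}
Choose a countable dense subset of $\mathcal M$. List the subdivisions that realize it as $\mathcal R_1,\mathcal R_2,\dots$, each one infinitely often. Let $\Sub_0=\{\hat K\}$. To obtain $\Sub_n$, fill a fraction of at least $1-2^{-n}$ of each element of $\Sub_{n-1}$ with copies of $\hat K$ by Lemma \ref{lem:pack}, and subdivide each copy by $\mathcal R_n$. If $\nu$ is the law of a field in $W(\mathcal R_n)$, then $(1-\eta)\nu+\eta\delta_0$ is the law of a field in $W(\Sub_n)$ for some $\eta\le2^{-n}$. These laws are dense in $\overline{\mathcal M}$.
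\end{proof}

\subsection{Limits of the discrete problem}

Let $\TT_h^n$ be obtained by mapping $\Sub_n$ affinely onto each element of $\TT_h$. For fixed $n$, the family $(\TT_h^n)_h$ is shape-regular, and it is quasi-uniform if $(\TT_h)$ is. The constants depend on $n$. The meshes do not depend on $D$, $\zeta$ or $q$.

\begin{theorem}[Sharp limit of the natural formulation]\label{thm:main}
The following holds for every finite data set, every $\zeta\in L^\infty(\Omega)$ and every $q\in L^2(\Omega)$.
\begin{description}
\item[(a)] For every shape-regular family,
\[
m_P\le\liminf_{h\to0}m(\TT_h)\le\limsup_{h\to0}m(\TT_h)\le m .
\]
\item[(b)] Let $h\to0$ and $n\to\infty$ at arbitrary relative rates. Then $J$ on $Z(\TT_h^n)$ $\Gamma$-converges to $J_P$ on $Z$ with respect to weak convergence. In particular, $m(\TT_h^n)\to m_P$, the discrete minimizers are bounded, and each of their weak limit points solves P$_{\rm pc}$.
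\item[(c)] For every $\varepsilon>0$, there is a shape-regular, quasi-uniform family whose optimal values are eventually at most $m_P+\varepsilon$. Hence $m(\TT_h)\to m$ for all shape-regular families if and only if $m_P=m$.
\end{description}
\end{theorem}

\begin{proof}
Let $x\in Z$. Choose $u_h\in U(\TT_h)$ and $\sP_h\in[\DG_0(\TT_h)]^d$ such that $z_h=(\nabla u_h,\sP_h)\to z$ in $L^2$. Since $x$ is feasible,
\begin{equation}\label{eq:res}
|R(u_h,\sP_h;\lambda)|\le C\|z_h-z\|\,\|\nabla\lambda\|\qquad\forall\lambda\in U .
\end{equation}

\noindent\textbf{(a)} By \eqref{eq:corr} and \eqref{eq:res}, $x$ is a strong limit of states in $Z(\TT_h)$. This gives the upper bound and shows that the discrete minimizers are bounded. Lemma \ref{lem:lower}, applied to their weakly convergent subsequences, gives the lower bound.

\medskip\noindent\textbf{(b)} Lemma \ref{lem:lower} is the liminf inequality. It remains to construct states in $Z(\TT_h^n)$ that converge weakly to $x$ and whose cost tends to $J_P(x)$.

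Write the affine map from $\hat K$ onto $K\in\TT_h$ as $\xP\mapsto h_KB_K\xP+\mathbf b_K$, with $h_K=\operatorname{diam}K$. By shape regularity, all $B_K$ lie in a compact set $\mathcal B$ of invertible matrices. For $B\in\mathcal B$ and $\xi\in\R^{2d}$, define
\[
f_n(B,\xi)=\min_{w\in W(\Sub_n)}\frac1{|\hat K|}\int_{\hat K}f(\xi+L_Bw).
\]
These functions are upper semicontinuous. By (W1)--(W3), they decrease with $n$ and satisfy $Pf\le f_n\le f$. The map $L_B$ acts bijectively on Hill measures with mean zero, so Theorem \ref{thm:hill} gives $f_n(B,\xi)\to Pf(\xi)$. As $Pf$ is continuous, Dini's theorem makes the convergence uniform for $B\in\mathcal B$ and bounded $\xi$.

On each $K\in\TT_h$, take the cell field that realizes $f_n(B_K,z_h|_K)$. These fields assemble to $(\nabla v,\tP)$, with $v\in U(\TT_h^n)$ and $(\tP,\nabla\lambda)=0$ for all $\lambda\in U(\TT_h^n)$. The functions $|z_h|^2$ are equi-integrable, and therefore
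\[
\int_\Omega f\big(z_h+(\nabla v,\tP)\big)=\sum_K|K|\,f_n(B_K,z_h|_K)=\int_\Omega Pf(z_h)+o(1)\ \longrightarrow\ J_P(x).
\]
In particular, $(\nabla v,\tP)$ is bounded in $L^2$. It has zero mean on every $K\in\TT_h$, so it tends weakly to zero. Also $\|v\|\le Ch$. For $\lambda\in U(\TT_h^n)$ we have
\[
R(u_h+v,\sP_h+\tP;\lambda)=R(u_h,\sP_h;\lambda)+(\zeta v,\lambda).
\]
By \eqref{eq:res}, the flux correction \eqref{eq:corr} tends to zero in $L^2$. The corrected states have the required properties. The assertions on minima and minimizers follow because the sublevel sets of $J$ are bounded.

\medskip\noindent\textbf{(c)} Start from a quasi-uniform family. By (b), there are $n$ and $h_0$ such that $m(\TT_h^n)\le m_P+\varepsilon$ for all $h\le h_0$. The equivalence follows from this and (a).
\end{proof}

\subsection{A convergent stabilization}

The fluxes built in Step 1 of Theorem \ref{thm:hill} have normal jumps that the discrete test functions do not detect. We therefore penalize these jumps, as is customary in discontinuous Galerkin methods; see \cite{GKMV} for nonconvex energies. Put
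\[
\eta_h(\sP)^2=\sum_F\big\|[\sP\cdot\nP]\big\|_{L^2(F)}^2 .
\]
The sum runs over the interior and Neumann facets of $\TT_h$, and the jump on a Neumann facet is the trace. The proof below follows the two-sided approximation argument of \cite{MM}.

\begin{theorem}[Convergence with a jump penalty]\label{thm:stab}
Let $(\TT_h)$ be shape-regular and quasi-uniform, and fix $\ell>0$. Let $x_h$ minimize $J(x)+\ell\,\eta_h(\sP)^2$ over $Z(\TT_h)$. Then the minimal values tend to $m$, and $x_h$ lies within $O(h^{1/2})$ of a minimizing sequence of Problem P.
\end{theorem}

\begin{proof}
Let $x\in Z$, and let $u^h\in U(\TT_h)$ tend to $u$ in $H^1$. By \eqref{eq:corr}, there are $\sP^h\to\sP$ in $L^2$ with $(u^h,\nabla u^h,\sP^h)\in Z$. Let $\Pi_0$ denote the elementwise mean. By the local--global best approximation theorem of \cite{EGSV}, there is a lowest-order Raviart--Thomas field $\mathbf r_h$, with zero normal trace on $\partial\Omega_N$, such that
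\[
\nabla\cdot\mathbf r_h=\Pi_0(q-\zeta u^h),\qquad \|\sP^h-\mathbf r_h\|\le C\big(\|\sP^h-\Pi_0\sP^h\|+h\|\nabla\cdot\sP^h\|\big)\to0 .
\]
We have $\|\mathbf r_h-\Pi_0\mathbf r_h\|\le Ch\|\nabla\cdot\mathbf r_h\|\le Ch$. For $\lambda\in U(\TT_h)$,
\[
R(u^h,\Pi_0\mathbf r_h;\lambda)=(q-\zeta u^h,\Pi_0\lambda-\lambda)=O(h)\|\nabla\lambda\| .
\]
Correcting $\Pi_0\mathbf r_h$ by \eqref{eq:corr} thus gives a discretely feasible flux $\sP_h'$ with $\|\sP_h'-\mathbf r_h\|\le Ch$. Since $\mathbf r_h$ has no normal jumps, an inverse inequality gives $\eta_h(\sP_h')^2\le Ch^{-1}\|\sP_h'-\mathbf r_h\|^2\le Ch$. Hence the upper limit of the minimal values is at most $J(x)$, and so at most $m$.

In particular, $x_h$ and $\eta_h(\sP_h)$ are bounded. Let $\lambda\in U$, and let $\lambda_h\in U(\TT_h)$ be its Scott--Zhang interpolant \cite{SZ}. Integration by parts on each element yields
\[
|R(u_h,\sP_h;\lambda)|=|R(u_h,\sP_h;\lambda-\lambda_h)|\le C\big(h^{1/2}\eta_h(\sP_h)+h\|\zeta u_h-q\|\big)\|\nabla\lambda\| .
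\]
By \eqref{eq:corr}, $x_h$ is within $O(h^{1/2})$ of a state $\hat x_h\in Z$. Thus $m\le J(\hat x_h)\le J(x_h)+O(h^{1/2})$, and both assertions follow.
\end{proof}

\section{Test cases}

We now show that $m_P<m$ occurs in simple situations. Throughout this section,
\[
\partial\Omega_D=\partial\Omega,\qquad q=0,\qquad \zeta\ge0 .
\]

\begin{remark}
Affine boundary data are included by translation. For constant vectors $\mathbf g$ and $\mathbf g'$, replace $u$ by $u+\mathbf g\cdot\xP$ and $\sP$ by $\sP+\mathbf g'$. This gives the problem with boundary values $\mathbf g\cdot\xP$, source $\zeta\,\mathbf g\cdot\xP$ and data set $D+(\mathbf g,\mathbf g')$. The values $m$, $m_P$ and $m(\TT)$ are unchanged. For $\mathbf g'=-\mathbf g$ large, all translated data satisfy the second law, $\etP\cdot\stP<0$. The examples below can therefore all be realized with thermodynamically admissible data.
\end{remark}

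We call $w_0,w_1,w_2\in\R^{2d}$ a \emph{mixed triple} if their gradient components are affinely independent, and the three numbers $\pi(w_i-w_j)$ are nonzero and not all of the same sign. The next lemma is a div--curl form of \v{S}ver\'ak's three-gradient theorem \cite{Sverak}. We derive it from the following result of Lee, M\"uller and M\"uller \cite[Theorem 1.5]{LMM}, which for $d=2$ goes back to \cite{Mul}.

\begin{quote}
Let $\phi:\R^d\to\R$ be separately convex, with $0\le\phi(v)\le C(1+|v|^2)$. Suppose that $v^k\rightharpoonup v$ in $L^2(\R^d;\R^d)$, and that $(\partial_iv_j^k)_k$ is precompact in $H^{-1}$ for all $i\ne j$. Then $\liminf\int\varphi\,\phi(v^k)\ge\int\varphi\,\phi(v)$ for all nonnegative $\varphi\in C_c(\R^d)$.
\end{quote}

Multiplication by a cutoff function gives the same statement locally in $\Omega$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $w_0,w_1,w_2$ be a mixed triple. If $x_k\in Z$ and $\dist(z_k,\{w_0,w_1,w_2\})\to0$ in $L^2$, then a subsequence of $z_k$ converges in $L^2$ to one of the constants $w_i$.
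\end{lemma}

\begin{proof}
Relabel so that $\pi(w_1-w_0)$ and $\pi(w_2-w_0)$ have the same sign $\varsigma\in\{\pm1\}$. The form $\pi$ is indefinite on the plane spanned by these two differences. This plane therefore has a basis $a=(\eP_a,\sP_a)$, $b=(\eP_b,\sP_b)$ with $\pi(\alpha a+\beta b)=\varsigma\alpha\beta$. Write $w_i=w_0+\alpha_ia+\beta_ib$. Then
\[
\alpha_1\beta_1>0,\qquad \alpha_2\beta_2>0,\qquad(\alpha_1-\alpha_2)(\beta_1-\beta_2)<0 .
\]
So $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ lie in the same open quadrant. Changing the signs of both $a$ and $b$ if necessary, we may take it to be the positive one.

Choosing a nearest $w_i$ at each point, write $z_k=w_0+\alpha^ka+\beta^kb+o(1)$ in $L^2$. Pass to a subsequence along which $u_k$ converges in $L^2$ and the indicators of the three phases converge weakly-$*$ to $\theta_0,\theta_1,\theta_2$.

The vectors $\eP_a$ and $\eP_b$ are independent. After a linear change of variables as in (W3), they are the first two coordinate vectors. Then $(\sP_a)_1=(\sP_b)_2=0$ and $(\sP_a)_2+(\sP_b)_1=\varsigma$. Since $\eP_k$ is a gradient, $\partial_2\alpha^k-\partial_1\beta^k\to0$ in $H^{-1}$. For $d=3$, also $\partial_3\alpha^k\to0$ and $\partial_3\beta^k\to0$. Hence $\nabla\cdot\sP_k=\varsigma\,\partial_2\alpha^k+o(1)$ in $H^{-1}$, while $\nabla\cdot\sP_k=-\zeta u_k$ converges in $L^2$. We conclude that
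\begin{equation}\label{eq:diag}
\partial_j\alpha^k\ (j\ne1)\ \text{ and }\ \partial_j\beta^k\ (j\ne2)\quad\text{converge in }H^{-1}\text{ to functions in }L^2 .
\end{equation}

Put $\bar\alpha=\sum\theta_i\alpha_i$ and $\bar\beta=\sum\theta_i\beta_i$. The div--curl lemma \cite{Tartar} shows that $\sum\theta_i\delta_{w_i}$ is a Hill measure almost everywhere, that is, $\sum\theta_i\alpha_i\beta_i=\bar\alpha\bar\beta$. Apply the quoted theorem to $(\alpha^k,\beta^k)$, padded with a zero if $d=3$, and to $\phi=(\alpha-\delta)^+(\beta-\delta)^+$. Here $\delta>0$ is rational and smaller than $\alpha_1,\alpha_2,\beta_1,\beta_2$. Almost everywhere,
\[
(\bar\alpha-\delta)^+(\bar\beta-\delta)^+\le\sum_{i=1}^2\theta_i(\alpha_i-\delta)(\beta_i-\delta)=(\bar\alpha-\delta)(\bar\beta-\delta)-\theta_0\delta^2 .
\]
Where $\theta_0<1$ we have $\bar\alpha,\bar\beta>0$, and a small $\delta$ gives $\theta_0=0$. Then \eqref{eq:H} gives $\theta_1\theta_2=0$. Thus the $\theta_i$ are indicator functions and the convergence is strong.

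By \eqref{eq:diag}, $\bar\alpha$ is locally absolutely continuous on almost every line in a direction $j\ne1$. It takes only the three distinct values $\alpha_i$, so $\partial_j\theta_i=0$ for $j\ne1$. The same argument with $\bar\beta$ gives $\partial_1\theta_i=0$. As $\Omega$ is connected, the $\theta_i$ are constant.
\end{proof}

We combine this with the translation method \cite{Kohn}. Let $S(\eP,\sP)=(\sP,\eP)$. For $|t|<1$, put
\[
N_t(z)=\tfrac12|z|^2-t\pi(z)\ge\tfrac12(1-|t|)|z|^2 .
\]
Given $\mP\in\R^d$, every data point can be written uniquely as
\begin{equation}\label{eq:yw}
y=(I-tS)w-(\mP,0),\qquad w=(\eP_w,\sP_w).
\end{equation}
We call $w$ the \emph{well} of $y$. Completing the square gives
\begin{equation}\label{eq:square}
\begin{aligned}
\tfrac12|z-y|^2&=\mP\cdot\eP+t\pi(z)+N_t(z-w)+\gamma(w),\\
\gamma(w)&=\tfrac{t^2}2|w|^2-t\pi(w)-\mP\cdot(\eP_w-t\sP_w)+\tfrac12|\mP|^2 .
\end{aligned}
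\end{equation}
Every state in $Z$ or $Z(\TT)$ satisfies $\int\eP=0$. Testing with $\lambda=u$ also gives $\int\pi(z)=(\zeta u,u)$. For these states, therefore,
\begin{equation}\label{eq:identity}
J(x)=t(\zeta u,u)+\int_\Omega\min_w\{N_t(z-w)+\gamma(w)\},
\end{equation}
where $w$ runs over the wells.

\begin{lemma}[A strict gap]\label{lem:gap}
Let $|t|<1$ and $t\zeta\ge0$. Suppose that the least value $c$ of $\gamma$ on the wells is attained exactly at a mixed triple $w_0,w_1,w_2$. Suppose also that $\sum\theta_i\delta_{w_i}$ is a Hill measure with mean zero, for some weights $\theta_i>0$. Then $m_P=c|\Omega|<m$, and $m(\TT)\ge c|\Omega|$ for every mesh.
\end{lemma}

\begin{proof}
The bound on $m(\TT)$ follows from \eqref{eq:identity}. By \eqref{eq:square}, $f(z)\ge c+\mP\cdot\eP+t\pi(z)$. Integrating against Hill measures gives the same bound for $Pf$, so $m_P\ge c|\Omega|$. The zero state is feasible and $Pf(0)\le\sum\theta_if(w_i)=c$. Hence $m_P=c|\Omega|$.

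Suppose that $m=c|\Omega|$. The integrand in \eqref{eq:identity} is at least $c+c'\dist(z,\{w_0,w_1,w_2\})^2$ for some $c'>0$. Lemma \ref{lem:rigid} then applies to a minimizing sequence. Since $\int\eP_k=0$, one of the $w_i$ has zero gradient component. This is impossible, because zero is a combination with positive weights of three affinely independent gradient components.
\end{proof}

\subsection{Test case 1: three data points on a uniform mesh}

Let $\Omega=(0,1)^d$. Divide it into cubes of side $h$, and cut each cube into the $d!$ simplices that share its diagonal in the direction $(1,\dots,1)$. This is the usual uniform, or Kuhn, mesh $\TT_h$. For $0<\varepsilon\le1$, define $w_i=(\eP_i,\sP_i)$ by
\[
\begin{array}{lll}
\eP_0=(1,1),&\eP_1=(1,-2),&\eP_2=(-2,1),\\[2pt]
\sP_0=\varepsilon(1,1),&\sP_1=\varepsilon(-1,0),&\sP_2=\varepsilon(0,-1),
\end{array}
\]
with zero third components if $d=3$. Then $\sum w_i=0$ and $\sum\pi(w_i)=0$. The numbers $\pi(w_i-w_j)$ are $3\varepsilon$, $3\varepsilon$ and $-6\varepsilon$, so the triple is mixed.

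Let $0\le t<1$. The vectors $\eP_i-t\sP_i$ are affinely independent, because $t\varepsilon<1$. Hence there is a unique $\mP$ in the first coordinate plane for which the three values $\gamma(w_i)$ agree. Averaging shows that their common value is
\[
c=\tfrac{t^2}2\rho_0^2+\tfrac12|\mP|^2,\qquad \rho_0^2=\tfrac13\sum|w_i|^2 .
\]
Let $D$ consist of the three points $y_i$ given by \eqref{eq:yw}.

\begin{theorem}[A wrong optimal value]\label{thm:uniform}
For this data set and every $\zeta\ge0$,
\[
c\le m(\TT_h)\le c+Ch,\qquad c=m_P<m .
\]
If $t=0$, then $c=0$, so the discrete misfit tends to zero although the exact one is positive. If $\varepsilon\le t$, the data set is monotone.
\end{theorem}

\begin{proof}
For $t=0$ we have $\mP=0$ and so $c=0$. For $\varepsilon\le t$,
\[
\pi(y_i-y_j)=(1+t^2)\pi(w_i-w_j)-t|w_i-w_j|^2\le6\varepsilon-9t<0 .
\]
By Lemma \ref{lem:gap}, only the upper bound on $m(\TT_h)$ remains to be proved.

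Let $d=2$ and consider the infinite mesh. Give the node $(ih,jh)$ the class $n\in\{0,1,2\}$ with $n\equiv i+j\pmod3$, and the potential $nh$. Indices are read modulo $3$. In a square whose lower left node has class $n$, the gradient is $\eP_n$ on the lower triangle and $\eP_{-n}$ on the upper one. Put $\sP=\sP_i$ wherever the gradient is $\eP_i$. For the hat function $\lambda$ of a node of class $n$, summing over its six triangles gives
\[
\frac2h\int\sP\cdot\nabla\lambda=(\sP_{-n-1}-\sP_n)\cdot(1,0)+(\sP_{n+1}-\sP_{-n})\cdot(0,1)+(\sP_{n-1}-\sP_{1-n})\cdot(1,-1).
\]
For $n=0,1,2$, the right-hand side equals $(n-1)\sum_i\sP_i\cdot\eP_i=0$.

For $d=3$, extend both fields constantly in the third variable. Each tetrahedron lies over one triangle, so the extensions are finite element fields. The vertical translates of a hat function add up to a planar hat function. Hence the residual at a node is $h$ times the planar one, and it vanishes too.

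Restrict the fields to $\Omega$, and set the potential to zero at the boundary nodes. The gradient stays bounded and changes only on a set of volume $O(h)$. The potential is $O(h)$, so the reaction term calls for a flux correction of size $O(h)$. By \eqref{eq:identity}, the resulting state in $Z(\TT_h)$ has cost at most $c+Ch$.
\end{proof}

\subsection{Test case 2: a wrong flux}

The error also affects the computed fields. Keep the previous setting, with $t>0$. Let $\mathbf a$ be a unit vector orthogonal to $\mP$, and let $\rho_0<\rho<\rho_0+1$. Form $D'$ by adding to $D$ the data point whose well is $w_3=(0,\rho\,\mathbf a)$.

\begin{theorem}[A wrong mean flux]\label{thm:flux}
Fix $\zeta\ge0$. If $\rho$ is close enough to $\rho_0$, there is $c_0>0$ with the following property. For the data set $D'$, every minimizing sequence of Problem P satisfies $\liminf|\int_\Omega\sP_k|\ge c_0$, whereas the minimizers of P$_h$ on the uniform meshes satisfy $\int_\Omega\sP_h\to0$.
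\end{theorem}

\begin{proof}
Let $J$ and $m$ refer to $D$, and let $J'\le J$ be the cost for $D'$. We have $\gamma(w_3)=c+\delta$, where $\delta=\frac{t^2}2(\rho^2-\rho_0^2)>0$. For a state $x$ in $Z$ or $Z(\TT_h)$, put $E=J'(x)-c\ge0$. Let $\omega$ be the set where $w_3$ attains the minimum in \eqref{eq:identity}. The constants $C$ below do not depend on $\rho$.

By \eqref{eq:identity}, $\delta|\omega|\le E$. Moreover, $z$ is within $C\sqrt E$ in $L^2$ of a field that equals $w_3$ on $\omega$ and one of $w_0,w_1,w_2$ elsewhere. Choose a matrix $M$ with $M\eP_i=\sP_i$ for $i=0,1,2$. Since $\int\sP=\int(\sP-M\eP)$, we get
\begin{equation}\label{eq:mean}
\Big|\int_\Omega\sP-\rho\,|\omega|\,\mathbf a\Big|\le C\sqrt E .
\end{equation}
For discrete minimizers, Theorem \ref{thm:uniform} gives $E\le Ch$. Hence $|\omega|\to0$ and $\int\sP_h\to0$.

The state $u=0$, $\sP=\rho\,\mathbf a$ belongs to $Z$ and has $E\le\delta$. Thus an exact minimizing sequence eventually has $E\le2\delta$. Using $N_t(z-w_0)\le C(1+N_t(z-w_3))$ on $\omega$, we find
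\[
0<m-c\le J(x)-c\le C(E+|\omega|).
\]
The number $m-c$ does not depend on $\rho$. For small $\delta$, it follows that $|\omega|\ge(m-c)/(2C)$. After a further reduction of $\delta$, \eqref{eq:mean} gives the claim.
\end{proof}

\subsection{Test case 3: generic data}

For distinct data points $y_i$ and $y_j$, define
\[
r_{ij}=\frac{|(\etP_i-\etP_j)+(\stP_i-\stP_j)|}{|(\etP_i-\etP_j)-(\stP_i-\stP_j)|}\in[0,\infty].
\]
The set $D$ is monotone exactly when all these ratios are less than one.

\begin{theorem}[The gap is generic in three dimensions]\label{thm:generic}
Suppose that $D$ contains points $y_0,y_1,y_2$ such that:
\begin{description}
\item[(i)] $\etP_0,\etP_1,\etP_2$ are affinely independent, and for some $\mathbf k\in\R^d$ the maximum of $\mathbf k\cdot\etP$ over $D$ is attained exactly at these three points;
\item[(ii)] $r_{01}$, $r_{02}$ and $r_{12}$ are not all equal.
\end{description}
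Assume that $\zeta=0$, or that $\zeta\ge0$ and one of these ratios is less than one. Then $m_P<m$ for some translate of $D$. Equivalently, $m_P<m$ for $D$ itself with some affine boundary datum $\mathbf g\cdot\xP$ and the source $\zeta\,\mathbf g\cdot\xP$.

Conditions (i) and (ii) hold for almost every data set with $N$ points if $d=3$ and $N\ge3$, or if $d=2$ and $N=3$.
\end{theorem}

\begin{proof}
Put $w_i=(I-tS)^{-1}y_i$. Its gradient component is $(\etP_i+t\stP_i)/(1-t^2)$. With $\Delta$ denoting the difference between the indices $i$ and $j$,
\[
4\pi(w_i-w_j)=\frac{|\Delta\etP+\Delta\stP|^2}{(1-t)^2}-\frac{|\Delta\etP-\Delta\stP|^2}{(1+t)^2}.
\]
This has the sign of $r_{ij}-\frac{1-t}{1+t}$. By (ii), both signs occur for all $t$ in an open subinterval of $(-1,1)$. The subinterval contains positive numbers if some ratio is less than one. Apart from finitely many $t$, none of the three numbers vanishes and the gradient components are affinely independent. We can thus fix $t$ with $t\zeta\ge0$ such that the triple is mixed.

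The function $H$ in \eqref{eq:H} takes both signs on the open simplex of weights for this triple. It therefore vanishes at some $\theta$ with positive entries. Translate $D$ so that $\sum\theta_iy_i=0$. Then $\sum\theta_i\delta_{w_i}$ is a Hill measure with mean zero.

Now consider $D-(\mP,0)$. Its wells are the points $w=(I-tS)^{-1}y$, $y\in D$, for every $\mP$. By \eqref{eq:square}, $\gamma(w)$ equals $-\mP\cdot\etP+\frac12|\mP|^2$ plus a term independent of $\mP$. By affine independence, some $\mP_0$ makes the three values $\gamma(w_i)$ equal. For $\mP=\mP_0+L\mathbf k$ they remain equal, and for large $L$ they are smaller than all the others. Lemma \ref{lem:gap} applies.

For $N=3$ we may take $\mathbf k=0$. For $d=3$ and $N\ge4$, almost every data set has no four coplanar gradients, and then any facet of their convex hull satisfies (i). Equality of two ratios is a nontrivial polynomial condition, so (ii) holds almost everywhere.
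\end{proof}

In each of these cases, Theorem \ref{thm:main}(c) provides a shape-regular, quasi-uniform family on which the optimal values stay a fixed distance below $m$.

\section{Conclusions}

A discretization that is quasi-optimal for every fixed data assignment need not approximate the full data-driven problem. For the lowest-order natural formulation, the worst limit over shape-regular mesh families is given, as an infimum, by the polyconvex problem with the explicit density \eqref{eq:formula}. The discrepancy appears on uniform meshes, and it can occur for monotone data that obey the second law. It concerns global minimizers, so a better mixed-integer solver cannot remove it. On quasi-uniform meshes, a penalty on normal flux jumps removes it without adding unknowns.

The results concern a fixed data set. Since $m-m_P\le m$, the gap in the optimal value is small whenever the exact problem fits the data well. We have not treated higher polynomial degrees, the equal-order formulations of \cite{BGBA}, or elasticity. We also do not know whether every shape-regular family admits a data set for which the natural formulation fails.

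\appendix
\section{Proof of the packing lemma}

For a simplex $T$, let $T^\circ$ be the copy obtained by shrinking $T$ slightly about its barycenter. The following cells form a polytopal complex covering $T$: the proper faces $\sigma$ of $T$, their images $\sigma^\circ$, the frusta $\operatorname{conv}(\sigma\cup\sigma^\circ)$, and $T^\circ$.

Suppose that a triangulation of a subcomplex is given. It extends to the whole complex by the usual coning procedure. Go through the remaining cells in order of increasing dimension. Keep a cell if it is a simplex disjoint from the subcomplex. Otherwise, cone its already triangulated boundary from a point of its relative interior. Taking $T^\circ$ or $\partial T$ as the subcomplex gives two facts.

\begin{description}
\item[(A)] Every triangulation of $T^\circ$ extends to an inner subdivision of $T$.
\item[(B)] Every triangulation of $\partial T$ extends to a triangulation of $T$ that has $T^\circ$ as an element.
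\end{description}

By Vitali's covering theorem, the interior of $(K')^\circ$ contains finitely many disjoint closed copies $K_j$ of $K$, of diameter less than $\delta$, that leave an arbitrarily small volume uncovered. Cut $(K')^\circ$ along the hyperplanes of all their facets, and triangulate the resulting complex. Each $K_j$ is then a union of elements. Keep the triangulation of $\partial K_j$, and retriangulate its interior by (B), so that $K_j^\circ$ becomes an element. Finally, extend the triangulation to $K'$ by (A). If the uncovered volume is small and all shrinking factors are close to one, the elements $K_j^\circ$ fill a fraction of at least $1-\delta$ of $K'$. \qed

\end{document}
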